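# Sharing k Hypotheses in Polynomial Time for Agnostically SQ-Learnable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Crammer and Mansour showed that when many tasks share a pool of $k$ hypotheses, about $\log k$ examples per task are statistically enough. We ask how much of this saving is available in polynomial time.

Suppose the hypothesis class has an agnostic statistical query (SQ) learner for the pooled input distribution, running in time polynomial in the dimension and the inverse accuracy. For every fixed $\delta>0$, we give an improper polynomial-time algorithm whose expected average error is within $\varepsilon$ of the best pool. It uses polynomially many tasks with $O(k^\delta/\varepsilon^2)$ examples each. The input distributions of the individual tasks, and their labels, are arbitrary.

For learners that access tasks through statistical queries, $k^\delta$ cannot be improved to $k^{o(1)}$ for any class of VC dimension $k^{\Omega(1)}$. For shared halfspaces that separate their tasks with margin $\gamma$, we obtain $\tilde O(k^\delta/(\gamma\varepsilon))$ examples per task, again with polynomial time and polynomially many tasks.

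## 1 Introduction

Think of a mail service that wants a spam filter for each of its users. A user marks only a handful of messages, and no two users receive the same kind of mail. Still, a few filters may be enough to give almost everybody a good one. The difficulty is circular. To train the filters we need to know which users belong together, and to group the users we need the filters.

Crammer and Mansour [7] formalized this situation as learning a pool of $k$ shared hypotheses. For a class of VC dimension $d$ and $T$ tasks with $n$ examples each, they bounded the generalization error by $\tilde O(\sqrt{\log k/n+kd/(nT)})$. With enough tasks, the cost per task is therefore independent of $d$, whatever the task distributions are. The bound applies to the best pool on the training data. Their algorithm searches for that pool by alternating minimization, and they left open how close it comes.

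We show that an efficient single-task learner can be turned into an efficient multi-task learner that keeps most of this saving. In the following results $r\ge1$ is any fixed integer.

**A general reduction (Theorem 5).** Suppose the class has an agnostic SQ learner for the pooled input distribution, polynomial in the dimension and the inverse accuracy. Then $O(k^{1/r}/\varepsilon^2)$ examples from each of polynomially many tasks suffice to compete with the best pool in polynomial time. The benchmark may even assign a convex combination of pool members to each task, which is the soft association proposed in [7].

**A matching lower bound (Theorem 6 and Corollary 7).** Take any binary class of VC dimension $d$, and $k=d^{o(1)}$. An SQ learner whose precision corresponds to $d^{r+1-\delta}$ tasks needs either $\Omega(k^{1/r})$ examples per task or $2^{d^{\Omega(1)}}$ queries. For the class of all functions on $d$ points, our algorithm attains $O(k^{1/r})$ with $d^{r+o(1)}$ tasks. The two bounds thus step together through $k,k^{1/2},k^{1/3},\dots$ as the number of tasks passes $d,d^2,d^3,\dots$

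**Large margins (Theorem 8).** Halfspaces under arbitrary distributions fall outside the reduction. If the pool separates its tasks with margin $\gamma$, we still obtain $\tilde O(k^{1/(2r)}/(\gamma\varepsilon))$ examples per task in polynomial time. Learning each task alone costs order $1/(\gamma^2\varepsilon)$.

The algorithm never groups the tasks. It learns one function $G$ of $2r$ inputs, which stands in for the $2r$-th moments of the pool, and each task uses $G$ as a regularizer. Every choice of $G$ generalizes from few examples, and a good choice can be found by convex optimization. The single-task learner supplies the space in which to search for $G$.

**Related Work**

Deng and Qiao [8] proved that finding the best pool is NP-hard for $k\ge3$, so our predictors are improper. Their efficient algorithms draw samples on demand, and need either a common input distribution or a class whose inconsistencies are witnessed by two examples. Aliakbarpour et al. [1] study the statistical question for shared representations. Bairaktari et al. [4] give algorithms and hardness results for tasks that share a few input coordinates.

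Convex multi-task feature learning [3] learns a shared quadratic regularizer, and our case $r=1$ is a version of it. The trace-norm and max-norm bounds [17, 21] allow task-specific distributions, but for a pool of size $k$ they need a number of examples per task linear in $k$.

For mixed linear regression, Kong et al. [15] and Jain et al. [14] use batches of size about $\sqrt k$. Diakonikolas et al. [9] reach $k^\delta$ and tolerate adversarial batches. These works recover the regression vectors, and they assume that tasks in one group have identical or nearly identical, well-behaved input distributions.

The closest technique is that of Hazan and Ma [13]. They use a sum-of-squares relaxation to encode combinations of $k$ dictionary vectors by about $k^{1/r}$ uniformly sampled coordinates. The idea that higher moments buy this exponent is theirs; see also [5] for Rademacher bounds on such relaxations. We carry it over to arbitrary task distributions and to classes given only through a learner.

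Running an SQ learner on random labels to extract features is due to Bshouty and Feldman [6, 11]. The duality with $L_1$ approximation appears, for example, in [10]. Our lower bound follows the planted constraint satisfaction method of Feldman, Perkins and Vempala [12]. We know of no earlier general reduction for tasks with unrelated input distributions, and of no earlier matching bounds of the form $k^{1/r}$.

## 2 Model

Task $t\in[T]$ is a distribution $D_t$ on $X\times Y$, and all examples are drawn independently. The *pooled marginal* $\mu$ is the average of the $T$ input distributions. Hypotheses $h\in\mathcal H$ map $X$ to $[-1,1]$.

The loss $\ell(u,y)$ is bounded, efficiently computable, and convex and 1-Lipschitz in $u\in[-1,1]$. For classification we take $\ell=(1-uy)/2$, which is the error of predicting $+1$ with probability $(1+u)/2$. The average error of predictors $f_1,\dots,f_T$ is
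$$e(f_1,\dots,f_T)=\frac1T\sum_t\mathbb E_{D_t}\,\ell(f_t(x),y).$$
Let $\mathrm{OPT}_k$ be its infimum over all pools $h_1,\dots,h_k\in\mathcal H$ and all convex combinations $f_t=\sum_j\alpha_{tj}h_j$. Hard association is the case $\alpha_{tj}\in\{0,1\}$.

A statistical query is a function $\psi:X\times\{\pm1\}\to[-1,1]$, and it is answered by its mean up to a tolerance $\tau\le1$. An *agnostic SQ learner* for $\mathcal H$ under $\mu$ receives an accuracy $\beta$. For every distribution with marginal $\mu$ and all valid answers, it outputs $f:X\to[-1,1]$ such that, in expectation over its coins,
$$\mathbb E[yf(x)]\ge\sup_{h\in\mathcal H}\mathbb E[yh(x)]-\beta .$$
It is *efficient* if $1/\tau$, its running time, and the time to evaluate its queries and output are at most $(d/\beta)^c$. Here $d$ is a size parameter and $c$ is a constant. When we use such a learner, inputs are bit strings, so $X$ is finite but may be exponentially large.

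Our optimization problems are bounded convex programs with semidefinite constraints. We treat them as solved exactly, since exponentially small errors do not affect the bounds. Throughout, $p=2r$, and $\sigma$ denotes independent uniform signs.

We use three standard inequalities.

* **Contraction** [18]. For 1-Lipschitz $\psi_i$ and any function $c$,
$$\mathbb E\sup_f\Big[c(f)+\sum_i\sigma_i\psi_i(f_i)\Big]\le\mathbb E\sup_f\Big[c(f)+\sum_i\sigma_if_i\Big].$$
* **Vector contraction** [16]. If each $\psi_t$ is $a$-Lipschitz in the Euclidean norm, then
$$\mathbb E\sup_v\sum_t\sigma_t\psi_t(v_t)\le\sqrt2\,a\;\mathbb E\sup_v\sum_{t,i}\sigma_{t,i}v_{t,i}.$$
* **Massart's lemma.** Over $M$ vectors $v\in[-1,1]^N$, we have $\mathbb E\max_v\langle\sigma,v\rangle\le\sqrt{2N\ln M}$.

## 3 Shared Regularizers: Generalization Bounds

Fix $\varepsilon\in(0,1/2]$ and set
$$\rho=\frac\varepsilon6,\qquad n=\Big\lceil\frac{r\,k^{1/r}}{\rho^2}\Big\rceil,\qquad m=2n,\qquad K=2k\Big(\frac2\rho\Big)^p,\qquad\lambda=K\rho .$$

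For $I=(i_1,\dots,i_p)\in[m]^p$ and a real vector $z$, write $z^I=z_{i_1}\cdots z_{i_p}$. For inputs $x_1,\dots,x_m$, write $x_I=(x_{i_1},\dots,x_{i_p})$. We view arrays indexed by $[m]^p$ as $m^r\times m^r$ matrices.

A *pseudo-expectation* is a linear functional $L$ on polynomials of degree at most $p$ in variables $u$, with $L(1)=1$ and $L(q^2)\ge0$ whenever $\deg q\le r$. We also require its value on every monomial to lie in $[-1,1]$. Any distribution on $[-1,1]^m$ gives one. Let $L(u^{\otimes p})$ be the matrix with entries $L(u^I)$.

If $L(u)=f$ and $L(u^{\otimes p})\preceq M$, then for every $z$,
$$\langle z,f\rangle^p\le L(\langle z,u\rangle^p)\le\sum_IM(I)z^I. \tag{1}$$
For the first inequality, the polynomial $s^p-a^p-pa^{p-1}(s-a)$ is nonnegative and univariate in $s$, and hence a sum of squares. Substitute $s=\langle z,u\rangle$ and $a=\langle z,f\rangle$, and apply $L$. The second inequality compares two quadratic forms at $z^{\otimes r}$.

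Given $G:X^p\to\mathbb R$ and inputs $x_1,\dots,x_m$, define a regularizer on $f\in[-1,1]^m$ by
$$\Omega_G(f)=\min_{L,A}\ \frac1{m^p}\sum_I|A(I)-G(x_I)|.$$
The minimum is over pseudo-expectations $L$ and symmetric matrices $A$ with entries in $[-1,1]$, subject to
$$L(u)=f,\qquad L(u^{\otimes p})\preceq kA .$$
The constraints are feasible: take $L$ to be evaluation at $f$, and $A=f^{\otimes p}/k$.

For a sample $S$ of $m$ labeled examples, let $\ell_1(f)$ and $\ell_2(f)$ be the average losses on its first and second halves. Put
$$J(G;S)=\min_f\Big[\frac{\ell_1(f)+\ell_2(f)}2+\lambda\Omega_G(f)\Big].$$
This is a partial minimum of a jointly convex function, so it is convex in $G$. It also controls the test error, for every $G$.

**Theorem 1.** *Fix any $G$, and let $S$ consist of $m$ independent examples from any one task. If $\hat f$ minimizes $\ell_1(f)+\lambda\Omega_G(f)$, then*
$$\mathbb E\,\ell_2(\hat f)\le\mathbb E\,J(G;S)+4\rho .$$

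**Proof:** Write $\Omega=\Omega_G$. By the choice of $\hat f$,
$$\ell_2(\hat f)\le\min_f[\ell_1(f)+\lambda\Omega(f)]+\sup_f[\ell_2(f)-\ell_1(f)-\lambda\Omega(f)].$$
For each $i\le n$, swap examples $i$ and $n+i$ with probability $1/2$. This preserves the law of $S$, and $\Omega$ is unchanged when the inputs and the coordinates of $f$ are permuted together. Averaged over the swaps, the first term is at most $J(G;S)$, since an average of minima is at most the minimum of the averages.

In the second term, separate the two halves, give each the penalty $\lambda\Omega/2$, and apply contraction. Its average is then at most
$$\sum_{B}\mathbb E_\sigma\sup_f\Big[s_B(f)-\frac\lambda2\Omega(f)\Big],\qquad s_B(f)=\frac1n\sum_{i\in B}\sigma_if_i,$$
where $B$ ranges over the two halves.

Fix $B$ and $f$, and let $A$ attain $\Omega(f)$. Call $I\in B^p$ *even* if each index occurs in it an even number of times. There are at most $(p-1)!!\,n^r\le r^rn^r$ even tuples. In (1), use $|A(I)|\le1$ on the even tuples, and replace $A(I)$ by $G(x_I)$ on the others. This gives
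$$s_B(f)^p\le k\Big[\Big(\frac rn\Big)^r+2^p\,\Omega(f)+Z\Big],\qquad Z=\frac1{n^p}\sum_{I\in B^p\text{ not even}}G(x_I)\sigma^I .$$
The variable $Z$ does not depend on $f$ and has mean zero. Also $k(r/n)^r\le\rho^p$.

Every real $s$ satisfies $s\le\rho+\rho^{1-p}s^p$, and $\lambda/2=k2^p\rho^{1-p}$. Therefore
$$s_B(f)-\frac\lambda2\Omega(f)\le2\rho+k\rho^{1-p}Z\qquad\text{for all }f.$$
Each half contributes at most $2\rho$ in expectation. ∎

## 4 Learning with the SHAred REgularizer (SHARE) Algorithm

It remains to find a $G$ for which $J$ is small. Write $h^{\otimes p}(x_1,\dots,x_p)=h(x_1)\cdots h(x_p)$. The natural candidate is the average of $h_j^{\otimes p}$ over the best pool, so we search a convex set that nearly contains all such products.

An *$(\eta,\Lambda)$-envelope* is a convex set $\mathcal G$ of functions on $X^p$, possibly random, with two properties.

(a) For each $h\in\mathcal H$ there is $G_h\in\mathcal G$ with $\mathbb E\,\mathbb E_\nu|h^{\otimes p}-G_h|\le\eta$ for every distribution $\nu$ on $X^p$ whose $p$ marginals all equal $\mu$. The outer expectation is over the randomness of $\mathcal G$.

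(b) For all $N$ and $z_1,\dots,z_N\in X^p$, we have $\mathbb E_\sigma\sup_{G\in\mathcal G}\sum_i\sigma_iG(z_i)\le\Lambda\sqrt N$.

Property (a) must allow dependent coordinates, because inputs from the same randomly chosen task are dependent.

> **Input:** an envelope $\mathcal G$, and for each task a sample $S_t^1$ of size $2n$ and a sample $S_t^2$ of size $2n-1$.
>
> **Train:** find $\hat G\in\mathcal G$ minimizing $\sum_tJ(G;S_t^1)$.
>
> **Predict** at input $x$ of task $t$:
> 1. Take the first $n$ examples of $S_t^2$ as the first half.
> 2. Form the second half from the other $n-1$ inputs, inserting $x$ at a random position.
> 3. Minimize $\ell_1(f)+\lambda\Omega_{\hat G}(f)$, and output the coordinate of the minimizer at that position.

Figure 1: The SHARE algorithm.

Training is one convex program, with $m^{O(r)}$ variables per task in addition to $G$. A prediction solves one such block.

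**Theorem 2.** *Let $\mathcal G$ be a $(1/K,\Lambda)$-envelope that is independent of the samples, and let $T\ge9K^2\Lambda^2$. Then the expected average error of SHARE is at most $\mathrm{OPT}_k+\varepsilon$.*

**Proof:** Let $\bar J(G)=\frac1T\sum_t\mathbb E_{S\sim D_t^m}J(G;S)$. By Theorem 1, the expected average error is at most $\mathbb E\,\bar J(\hat G)+4\rho$.

Fix a pool and combinations $f_t=\sum_j\alpha_{tj}h_j$, and put $G^*=\frac1k\sum_jG_{h_j}$. On a sample of task $t$, let $L$ be the expectation that gives weight $\alpha_{tj}$ to the vector $(h_j(x_i))_i$. Let $A(I)=\frac1k\sum_jh_j^{\otimes p}(x_I)$. Then $kA-L(u^{\otimes p})$ is a combination of positive semidefinite rank-one matrices with weights $1-\alpha_{tj}\ge0$, so the pair is feasible. For uniformly random $t$ and $I$, every coordinate of $x_I$ has law $\mu$. Property (a) gives
$$\mathbb E\,\bar J(G^*)\le e(f_1,\dots,f_T)+\lambda/K=e(f_1,\dots,f_T)+\rho .$$

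Now condition on $\mathcal G$. As a function of the vector $(G(x_I))_I$, the value $J(G;S)$ is $\lambda m^{-p/2}$-Lipschitz in the Euclidean norm. Symmetrization, vector contraction, and property (b) with $N=Tm^p$ give
$$\mathbb E\,\bar J(\hat G)-\bar J(G^*)\le\frac2T\,\mathbb E\sup_G\sum_t\sigma_tJ(G;S_t^1)\le\frac{2\sqrt2\,\lambda\Lambda}{\sqrt T}\le\rho .$$
The total excess is at most $6\rho=\varepsilon$. ∎

If the tasks are drawn independently from a distribution over tasks, the same proof bounds the error on a fresh task.

In two common situations an envelope can be written down directly.

**Corollary 3.** *SHARE has expected average error at most $\mathrm{OPT}_k+\varepsilon$, using $O(rk^{1/r}/\varepsilon^2)$ examples per task and time polynomial in the input size and $m^r$, in each of the following cases.*

*(i) The domain has $d$ points, and $T\ge144K^2d^r$.*

*(ii) Features $\phi(x)$ of norm at most 1 are given, and $T\ge9K^2R^{2p}$. Each $h\in\mathcal H$ is within $1/(3pK)$ in $L_p(\mu)$ of some $\langle w,\phi\rangle$ with $\|w\|\le R$.*

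**Proof:** (i) Let $\mathcal G$ be the positive semidefinite $d^r\times d^r$ matrices with diagonal entries at most 1. It contains every $h^{\otimes p}$. By Grothendieck's inequality, the maximum of a linear functional over $\mathcal G$ is at most twice its maximum over rank-one sign matrices. There are at most $4^{d^r}$ of these, so Massart's lemma gives $\Lambda=4d^{r/2}$.

(ii) Let $\mathcal G$ consist of the functions $\langle W,\phi(x_1)\otimes\dots\otimes\phi(x_p)\rangle$ with $\|W\|\le R^p$. Cauchy–Schwarz gives $\Lambda=R^p$. Let $g=\langle w,\phi\rangle$ approximate $h$ within $\beta=1/(3pK)$. Replace the factors of $h^{\otimes p}$ by $g$ one at a time and apply Hölder's inequality. The resulting error is at most $p\beta(1+\beta)^{p-1}\le1/K$. In training, $W$ can be restricted to the span of the $Tm^p$ observed tensors. ∎

Taking $r=\lceil\log_2 k\rceil$ for $k\ge2$ gives $O(\log k/\varepsilon^2)$ examples per task, as in [7], with quasi-polynomial time and number of tasks. Case (ii) includes regression and classification with bounded linear predictors, where every task may have its own covariance.

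## 5 From One Task to Many

We now build an envelope from a single-task learner. For a finite set $\Phi$ of functions, let $\mathrm{ac}(\Phi)$ be the convex hull of $\Phi\cup-\Phi$.

**Lemma 4.** *Suppose an agnostic SQ learner for $\mathcal H$ under $\mu$ reaches accuracy $\beta$ with $q$ queries of tolerance $\tau$, and let $B=2/\tau$. With $\mathrm{poly}(q,B,1/\beta)$ runs of the learner and draws from $\mu$, one can construct a set $\Phi$ of $\mathrm{poly}(q,B,1/\beta)$ functions $X\to[-1,1]$ with the following property. Each $h\in\mathcal H$ has an approximator $g\in B\cdot\mathrm{ac}(\Phi)$ with $\mathbb E\|h-g\|_{L_1(\mu)}\le3\beta$.*

**Proof:** Write each query as $\psi(x,y)=a(x)+y\phi(x)$, where $|a|,|\phi|\le1$. In a *null run*, we answer it by the mean of $a$ over $O(\tau^{-2}\log(2q/\beta))$ fresh draws from $\mu$. With probability at least $1-\beta$, all these answers are within $\tau/2$ of the corresponding $\mathbb E_\mu a$.

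Let $\omega$ be the coins and draws of the run. Let $\Phi_\omega$ consist of the functions $\phi$ of its queries together with its output, and put $C_\omega=B\cdot\mathrm{ac}(\Phi_\omega)$.

Fix $v:X\to[-1,1]$, and set
$$M_\omega(v)=\max_{g\in C_\omega}\mathbb E_\mu[vg]=B\max_{\phi\in\Phi_\omega}|\mathbb E_\mu[v\phi]| .$$
Consider labels with $\mathbb E[y\mid x]=v(x)$. Let an oracle give the null answer when it is valid for these labels, and the exact answer otherwise.

If the estimates of the null run are accurate and $M_\omega(v)\le1$, then every null answer is valid. The learner then outputs a member of $\Phi_\omega$, whose correlation with $v$ is at most $M_\omega(v)$. If $M_\omega(v)>1$, the same bound holds for any output. The guarantee of the learner therefore yields
$$\mathbb E_\mu[vh]\le2\beta+\mathbb E_\omega M_\omega(v).$$
Since $v$ was arbitrary,
$$\max_v\ \min_{(g_\omega\in C_\omega)_\omega}\ \mathbb E_\mu\big[v\,(h-\mathbb E_\omega g_\omega)\big]\le2\beta .$$
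The payoff is affine in each argument, and both sets are convex, compact and finite-dimensional. By the minimax theorem, some choice of $g_\omega\in C_\omega$ satisfies $\|h-\mathbb E_\omega g_\omega\|_{L_1(\mu)}\le2\beta$.

Perform $N=\lceil B^2/\beta^2\rceil$ independent null runs. Let $\Phi$ be the union of their sets $\Phi_\omega$, and let $g$ be the average of their functions $g_\omega$. At each point, the expected distance from $g$ to $\mathbb E_\omega g_\omega$ is at most $B/\sqrt N\le\beta$. ∎

One cannot simply approximate $h^{\otimes p}$ by $g^{\otimes p}$. The function $g$ may be as large as $B$ on a rare set, and a task may live entirely on that set. Decreasing $\beta$ does not help, because it increases $B$. We therefore use a different approximator in each coordinate, each accurate enough to absorb the size of the earlier ones.

**Theorem 5.** *Suppose $\mathcal H$ has an efficient agnostic SQ learner under the pooled marginal $\mu$. There is a constant $C$, depending only on that learner, such that the following holds for all $k,r\ge1$ and $\varepsilon\in(0,1/2]$. Given*
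$$O\big(r\,k^{1/r}/\varepsilon^2\big)\ \text{ examples from each of }\ T\ge(dk/\varepsilon)^{C^r}\ \text{ tasks},$$
*an algorithm that trains and predicts in time $\mathrm{poly}(T)$ has expected average error at most $\mathrm{OPT}_k+\varepsilon$.*

**Proof:** Assume first that independent draws from $\mu$ are available. For $s=1,\dots,p$, define
$$\beta_1=\frac1{3pK},\qquad B_s=2(d/\beta_s)^c,\qquad\beta_{s+1}=\frac{\beta_s}{B_s}.$$
Apply Lemma 4 at accuracy $\beta_s$ to get a set $\Phi_s$. Let $\mathcal G$ be $B_1\cdots B_p$ times the set
$$\mathrm{ac}\big(\{\phi_1(x_1)\cdots\phi_p(x_p):\phi_s\in\Phi_s\}\big).$$

Given $h$, let $g_s$ be its approximator at level $s$, and put $G_h=g_1(x_1)\cdots g_p(x_p)\in\mathcal G$. Then
$$h^{\otimes p}-G_h=\sum_{s=1}^p\Big(\prod_{j<s}g_j(x_j)\Big)\,(h-g_s)(x_s)\,\Big(\prod_{j>s}h(x_j)\Big).$$
Under any $\nu$ with marginals $\mu$, the $s$-th term has expected absolute value at most $B_1\cdots B_{s-1}\cdot3\beta_s=3\beta_1$. So property (a) holds with $\eta=1/K$. Massart's lemma gives property (b) with
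$$\Lambda=B_1\cdots B_p\sqrt{2\ln\big(2|\Phi_1|\cdots|\Phi_p|\big)} .$$

We have $d/\beta_1=(dk/\varepsilon)^{O(r)}$ and $d/\beta_{s+1}\le(d/\beta_s)^{c+2}$. Hence $K$, $\Lambda$, $m^p$, the number of products, the construction time, and the number $N_0$ of draws from $\mu$ are all at most $(dk/\varepsilon)^{C_0^r}$ for a constant $C_0$. The set $\mathcal G$ is parametrized by an explicit $\ell_1$ ball, so SHARE runs in time $\mathrm{poly}(T)$. Theorem 2 bounds its error.

To supply the draws, reserve one example from each task. For each draw, pick a uniformly random task and use its reserved input. This process can be coupled with independent draws from $\mu$ so that the two agree unless some task is picked twice. That event has probability at most $N_0^2/T$. Any two predictions differ in loss by at most 2, so the added error is at most $2N_0^2/T$. Run the argument with $\varepsilon/2$ and take $C$ large enough. ∎

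If the learner is distribution-free, Theorem 5 assumes nothing about the tasks. Some assumption on the class is needed, since the case $k=1$ already contains agnostic learning.

## 6 The Power of k Is Necessary for Statistical Queries

An *environment* is a distribution over tasks. A *multi-task SQ learner* queries functions from tasks to $[-1,1]$, and receives their means over the environment up to a tolerance. A query may inspect the whole distribution of a task. Tolerance $T^{-1/2}$ corresponds to averaging over $T$ tasks.

The learner then outputs a prediction rule. On a fresh task, the rule receives $n$ labeled examples, the input distribution of the task, and a test point.

The algorithm of Theorem 5 fits this model, with polynomially many queries and inverse-polynomial tolerance for fixed $r$. Its null runs need only means under $\mu$. Its training step minimizes an expected convex function over an $\ell_1$ ball of polynomial dimension and radius. The coordinates of a subgradient are bounded by $\lambda$, so projected subgradient descent can obtain them by queries.

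**Theorem 6.** *Let $\mathcal H$ be any binary class of VC dimension at least $d$, and let $\Delta\ge2$ be even. Suppose*
$$1\le n\le\frac{k^{1/r}}8,\qquad400\le T\le\Big(\frac d{64n^3\Delta}\Big)^{r+1}.$$
*Consider a multi-task SQ learner making fewer than $2^{\Delta-1}$ queries of tolerance $T^{-1/2}$. There is an environment, labeled perfectly by a pool of at most $k$ hypotheses from $\mathcal H$, and there are valid answers, for which its rule has error at least $1/5$ with probability at least $1/2$.*

**Proof:** Let $m=2n$ and $s=\lfloor d/m\rfloor\ge d/(4n)$. Name $ms$ shattered points by the pairs $(a,i)\in[m]\times[s]$.

The BCH construction [2] gives a subgroup $\mathcal C\subseteq\{\pm1\}^m$ of size at most $2(2m)^r\le k$ whose uniform distribution is $(2r+1)$-wise independent. Let $\mathcal U$ be the family of nonempty sets $U\subseteq[m]$ with $\prod_{a\in U}c_a=1$ for all $c\in\mathcal C$. Every such set has size at least $2r+2$.

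Draw $b\in\{\pm1\}^{m\times s}$ uniformly. For each $c\in\mathcal C$, the pool contains a hypothesis with $h_c(a,i)=c_ab_{a,i}$. To generate a task, draw $c\in\mathcal C$ and $i_1,\dots,i_m\in[s]$ uniformly. The task is uniform on the $m$ points $(a,i_a)$, with labels $y_a=h_c(a,i_a)$.

In the *null environment*, the labels $y_a$ are instead independent uniform signs. Relative to it, our environment has density $1+W_b$, where
$$W_b=\sum_{U\in\mathcal U}\prod_{a\in U}y_ab_{a,i_a}.$$
Take inner products under the null environment. For an independent copy $b'$,
$$\langle W_b,W_{b'}\rangle=\sum_{U\in\mathcal U}\prod_{a\in U}\xi_a,\qquad\xi_a=\frac1s\sum_ib_{a,i}b'_{a,i}.$$
The $\xi_a$ are independent, and $\|\xi_a\|_\Delta\le\sqrt{\Delta/s}$ by Khintchine's inequality. Put $\kappa=m^2\Delta/s$, so that $\kappa\le16n^3\Delta/d\le T^{-1/(r+1)}/4$. Then
$$\big\|\langle W_b,W_{b'}\rangle\big\|_\Delta\le\sum_{j\ge2r+2}\kappa^{j/2}\le2\kappa^{r+1}\le\frac1{8T}.$$
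For a fixed query $\psi$, Cauchy–Schwarz gives
$$\mathbb E_b\langle W_b,\psi\rangle^\Delta=\big\langle\mathbb E_bW_b^{\otimes\Delta},\psi^{\otimes\Delta}\big\rangle\le\big(\mathbb E\langle W_b,W_{b'}\rangle^\Delta\big)^{1/2}\le(8T)^{-\Delta/2}.$$
By Markov's inequality, the means of $\psi$ in the two environments differ by more than $T^{-1/2}$ with probability at most $2^{-\Delta}$.

Fix the coins of the learner, and answer its queries by their null means. The error of the resulting rule on a task is one more bounded function of the task. By a union bound, with probability at least $1/2$ over $b$, all the answers are valid and the error is within $T^{-1/2}\le1/20$ of its null value.

In the null environment, the test point is absent from the labeled sample with probability at least $1-n/m=1/2$, and its label is then a fresh sign. So the null error is at least $1/4$. Averaging over the coins yields a fixed $b$ with the claimed property. ∎

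As with parities, Gaussian elimination can attack this noiseless instance outside the SQ model. To remove that attack, flip each label of a generated task independently with probability $0.01$. This multiplies the term for $U$ by $0.98^{|U|}$, so the proof is unchanged, and the pool has error $0.01$.

**Corollary 7.** *Fix a target excess error below $1/5$, and let $d\to\infty$.*

*(i) Let $k\to\infty$ with $k\le\mathrm{poly}(d)$. For no binary class of VC dimension $d$ do $k^{o(1)}$ examples per task suffice for a multi-task SQ learner with $\mathrm{poly}(d)$ queries, tolerance $1/\mathrm{poly}(d)$, and success probability above $1/2$.*

*(ii) Let $\mathcal H$ be all binary functions on $d$ points, let $k=d^{o(1)}$, and let $d^{r+\delta}\le T\le d^{r+1-\delta}$ for fixed $r\ge1$ and $\delta>0$. Then $O(k^{1/r})$ examples per task suffice in polynomial time. With at most $k^{1/r}/8$ examples per task, a multi-task SQ learner with tolerance $T^{-1/2}$ needs $2^{d^{\Omega(1)}}$ queries to succeed with probability above $1/2$.*

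**Proof:** In both parts $n=d^{o(1)}$. For (i), apply Theorem 6 with $\Delta$ near $\sqrt d$ and a sufficiently large constant $r$. For (ii), apply Corollary 3(i), and Theorem 6 with $\Delta$ near $d^{\delta/(2r+2)}$. ∎

## 7 Shared Halfspaces with a Margin

For large-margin halfspaces, inequality (1) gives a saving even without an agnostic learner. Here $\tilde O$ hides factors polylogarithmic in $k,d,r,1/\gamma$ and $1/\varepsilon$.

**Theorem 8.** *Let the inputs and the vectors $w_1,\dots,w_k$ lie in the unit ball of $\mathbb R^d$. Suppose each task has a convex combination $v_t$ of the $w_j$ with $y\langle v_t,x\rangle\ge\gamma$ almost surely. Then*
$$n=\tilde O\Big(\frac{\sqrt r\,k^{1/(2r)}}{\gamma\varepsilon}\Big)\ \text{ examples from each of }\ T\ge\tilde O\Big(\frac{rd^{2r}}\varepsilon\Big)\ \text{ tasks}$$
*suffice for expected average classification error at most $\varepsilon$, in time $\mathrm{poly}(T,n,(d+1)^r)$.*

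**Proof:** For a symmetric $d^r\times d^r$ matrix $M$, let $V_M$ be the set of vectors in the unit ball that equal $L(u)$ for some pseudo-expectation with $L(u^{\otimes p})\preceq M$. Let $g$ be a standard Gaussian vector, and define the linear function $\Gamma(M)=\mathbb E\sum_IM(I)g^I$. By (1) and Jensen's inequality, whenever $V_M$ is nonempty,
$$\mathbb E\sup_{v\in V_M}\langle v,g\rangle\le\Gamma(M)^{1/p}. \tag{2}$$

We first bound the fat-shattering dimension of $V_M$, in the spirit of [19]. Suppose $x_1,\dots,x_F$ are shattered at scale $\alpha$ around levels $b_i$. Then for all coefficients $c$,
$$\sup_{v\in V_M}\Big\langle v,\sum_ic_ix_i\Big\rangle\ge\sum_ic_ib_i+\alpha\|c\|_1 .$$
Applying this to $\pm c$ shows that the $x_i$ are linearly independent. Their dual basis $x_i^*$ in their span satisfies $\|x_i^*\|\ge1$. The projection of $g$ on the span is $\sum_i\langle g,x_i^*\rangle x_i$, and by Jensen's inequality projecting cannot increase the left side of (2). Hence
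$$F\le\sqrt{\pi/2}\;\Gamma(M)^{1/p}/\alpha. \tag{3}$$

Split the sample of each task into equal halves. By semidefinite programming, find $M$ with entries in $[-k,k]$ and $\Gamma(M)\le kr^r$, such that for every task $V_M$ contains a vector with margin $\gamma$ on the first half. The matrix $\sum_jw_j^{\otimes p}$ is feasible.

Let $\theta=1/(2d^r(d+p)^r)$. Round the entries of $M$ to multiples of $\theta$, and add $\theta d^r$ times the identity. The result $\tilde M$ satisfies $M\preceq\tilde M\preceq M+2\theta d^r\,\mathrm{Id}$. Since $\mathbb E\|g\|^p\le(d+p)^r$, we get $V_M\subseteq V_{\tilde M}$ and $\Gamma(\tilde M)\le2kr^r$. There are only $\exp(\tilde O(rd^{2r}))$ possible matrices $\tilde M$.

For one such matrix, let $\pi_t$ be the probability that a half-sample of task $t$ has no margin-$\gamma$ separator in $V_{\tilde M}$. All the first halves have one with probability at most $\exp(-\sum_t\pi_t)$. By a union bound, the selected matrix satisfies $\frac1T\sum_t\pi_t\le\varepsilon/3$, except with probability $\varepsilon/3$.

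Each task now outputs a vector of $V_{\tilde M}$ with margin $\gamma$ on its second half, if one exists. We use the margin bound of [20]. With probability $1-\zeta$, every function of a class that has margin $\gamma$ on $N$ independent examples has error $O((F\log^2N+\log(N/\zeta))/N)$. Here $F$ is the fat-shattering dimension of the class at scale $\gamma/8$.

By (3), $F=O(\sqrt r\,k^{1/(2r)}/\gamma)$. Taking $\zeta=\varepsilon/6$, the stated $n$ makes this last contribution to the expected error at most $\varepsilon/3$. ∎

For soft association, the factor $1/\gamma$ is necessary once $k\ge2/\gamma$ and $d\ge1/\gamma$. Let $s=\lfloor1/\gamma\rfloor$ and take the pool $\pm e_1,\dots,\pm e_s$. Draw each $v_t$ uniformly from $\{\pm1/s\}^s$, with inputs uniform on $e_1,\dots,e_s$. Every task then has $s$ independent labels of its own.

**Summary**

An efficient agnostic SQ learner for the pooled marginal yields a polynomial-time learner that competes with the best pool of $k$ hypotheses, using $O(k^\delta/\varepsilon^2)$ examples per task. The tasks need not resemble one another in distribution. For SQ learners, a positive power of $k$ is unavoidable in every class of large VC dimension, although $\log k$ examples are statistically enough.

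Three questions remain. The exponent in Theorem 5 is exponential in $r$, while the lower bound and Corollary 3 have exponents linear in $r$. Our lower bound concerns SQ learners only, and extending it to all efficient algorithms would need a complexity assumption. Finally, we do not know whether the factor $1/\gamma$ in Theorem 8 is necessary for efficient learning under hard association.
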